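# The Optimal Number of Transmit Antennas at Finite Blocklength: Rayleigh Fading Without Channel State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the maximal coding rate of the i.i.d. Rayleigh-fading multiple-antenna channel without channel state information, when the number $t$ of transmit antennas may be arbitrarily large relative to the coherence length $n$. Fix the number $r$ of receive antennas, the signal-to-noise ratio (SNR) $\rho$, and an error probability $\epsilon<1/2$. For quasi-static fading, the maximal rate over all codes is determined to within $O(\log n/n)$, uniformly over all sufficiently large $t$. To this accuracy, it is attained by equal power on about $\min\{t,k_n\}$ antennas, where $k_n$ is an explicit multiple of $(n/\log n)^{2/3}$. For $t\ge k_n$, the rate falls short of $r\log(1+\rho)$ by an explicit multiple of $(\log n/n)^{1/3}$, to leading order. The zero-dispersion approximation by outage capacity therefore fails for large arrays. One formula gives the leading term of the shortfall for any number $l$ of fading blocks and for vanishing $\epsilon$, provided that $\min\{n,t\}\to\infty$ and $\log(1/\epsilon)=o(l\min\{n,t\})$. In the complementary high-SNR limit, the diversity–multiplexing tradeoff over all codes is determined for $n\ge2t$.

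## I. Introduction

Suppose that a transmitter with $t$ antennas must deliver a short packet to a receiver with $r$ antennas. The fading is Rayleigh, it does not change during the $n$ symbols of the packet, and neither terminal has channel state information (CSI). What rate can be supported with error probability $\epsilon$, and how many antennas should be switched on?

The customary answer uses the outage capacity $C_\epsilon$. Yang, Durisi, Koch, and Polyanskiy [1] justified this by proving that, for fixed $t$, the maximal rate is

$$R^*=C_\epsilon+O\!\left(\frac{\log n}{n}\right).\tag{1}$$

There is no term of order $n^{-1/2}$, whether or not the receiver has CSI. At small $\epsilon$, outage capacity rewards large arrays. Spreading the power over $t$ antennas gives an outage rate within $O(t^{-1/2})$ of

$$C_\infty\triangleq r\log(1+\rho).$$

However, each active antenna adds $r$ unknown fading coefficients. In (1), their cost is hidden in a remainder that depends on $t$. To choose the number of antennas, one needs an expansion that is uniform in $t$, together with a converse that covers every distribution of power across the array.

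*Previous results.* Telatar [2] conjectured that equal power on a subset of the antennas minimizes the outage probability. This was proved for $r=1$ in [3]. Without CSI, more than $n$ antennas bring no benefit [4], and $\min\{t,r,\lfloor n/2\rfloor\}$ antennas attain the high-SNR slope of capacity [5]. For training-based schemes, the number of antennas was studied in [6].

Durisi *et al.* [7] observed, by evaluating bounds numerically, that short packets can benefit from switching antennas off. High-SNR normal approximations for fixed arrays appear in [8], and growing arrays with receiver CSI are treated in [9].

The closest analytical result is that of Yang, Durisi, and Polyanskiy [10, Th. 8]. With unlimited bandwidth and total energy $E$, they found a loss of order $E^{2/3}(\log E)^{1/3}$ by balancing diversity against channel uncertainty. The same balance appears here at positive spectral efficiency, within a single coherence interval.

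*Contributions.* Let $r$ and $\rho$ be fixed, and put $\theta\triangleq\rho/(1+\rho)$.

For fixed $\epsilon<1/2$, Theorem 5 gives a replacement for (1) that has the same accuracy and is uniform over all sufficiently large $t$. It shows that equal power on a subset is optimal to this accuracy. The best subset has about $\min\{t,k_n\}$ elements, where

$$k_n\triangleq\left(\frac{3\theta Q^{-1}(\epsilon)\,n}{2\sqrt r\,\log n}\right)^{2/3}.\tag{2}$$

For $t\ge k_n$,

$$R^*=C_\infty-(1+o(1))\left(\tfrac32\,r\theta Q^{-1}(\epsilon)\right)^{2/3}\left(\frac{\log n}{n}\right)^{1/3}.\tag{3}$$

This penalty is of larger order than any dispersion term, and further antennas do not reduce its leading term.

Theorem 3 gives the leading term of the penalty for codewords that span any number $l$ of fading blocks. It allows $\epsilon\to0$, provided that $\min\{n,t\}\to\infty$ and $\log(1/\epsilon)=o(l\min\{n,t\})$.

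Theorem 6 treats the opposite limit, in which $n$ is fixed and $\rho\to\infty$. This limit was considered in [11] and, for training-based schemes, in [12]. We determine the diversity–multiplexing tradeoff over all codes when $n\ge2t$. The result shows that the expression reported in [7, Eq. (19)] can fail when $t>r$.

*Proof techniques.* As in [1], the decoder uses only the subspace spanned by the received matrix. We use the exact likelihood of this subspace and show that discarding the rest of the output costs $O(\log n)$ nats per block. The coding problem then becomes the maximization of a quantile over power allocations. A change of measure gives its leading behavior. To identify the maximizer, we transfer power between pairs of antennas, a device also used in [3], and control each transfer by a local limit theorem.

*Notation.* Logarithms are natural. The standard normal density and distribution function are $\phi$ and $\Phi$, and $Q=1-\Phi$. The Euclidean or Frobenius norm is $\|\cdot\|$. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if the ratio is bounded above and away from zero. The symbols $O_P$ and $o_P$ denote orders in probability. The $\alpha$-quantile of a random variable $A$ is $q_\alpha[A]\triangleq\min\{x:\mathbb P[A\le x]\ge\alpha\}$.

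## II. System Model

A codeword occupies $l$ blocks of $n$ symbols each, and

$$Y_j=X_jH_j+E_j,\qquad j=1,\dots,l.$$

Here $X_j\in\mathbb C^{n\times t}$. The fading matrices $H_j\in\mathbb C^{t\times r}$ and the noise matrices $E_j\in\mathbb C^{n\times r}$ have mutually independent $\mathcal{CN}(0,1)$ entries. The quasi-static channel is the case $l=1$.

**Definition 1.** An $(n,l,M,\epsilon)$ code consists of:

1. $M$ codewords, each satisfying $\|X_j\|^2\le n\rho$ for all $j$;
2. a decoder that observes only $(Y_1,\dots,Y_l)$ and errs with probability at most $\epsilon$ for every message.

We denote by $R^*=R^*(n,l,\epsilon)$ the largest value of $(\log M)/(ln)$ over such codes. The power constraint is that of [1] when $l=1$ and is imposed per block, as in [7], otherwise.

Given $X_j$, the columns of $Y_j$ are i.i.d. $\mathcal{CN}(0,\Sigma_j)$, where $\Sigma_j=I+X_jX_j^{\mathsf H}$. The eigenvalues of $\Sigma_j$ have the form $1+np_i$ for an *allocation* $\mathbf p$ in

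$$\mathcal P\triangleq\Big\{\mathbf p\in\mathbb R_+^n:\ \sum_ip_i\le\rho,\quad p_i=0\text{ for }i>\bar t\Big\},\qquad \bar t\triangleq\min\{t,n\}.$$

An allocation is *$k$-flat* if $k$ of its entries equal $\rho/k$. Except in Theorem 6, we assume $n\ge r$.

## III. Preview of the Asymptotic Results

Put $z\triangleq Q^{-1}(\epsilon)$ and define, for real $k>0$,

$$U(k)\triangleq\frac{rk}{n}\log\Big(1+\frac{n\rho}{k}\Big),\qquad F(k)\triangleq\frac{r^2\theta^2}{2k}+\theta z\sqrt{\frac r{lk}}.\tag{4}$$

Informally, $U(k)$ is the rate spent on resolving $rk$ unknown coefficients in each block. The two terms of $F(k)$ are the losses caused by the remaining fading: a reduction of the mean mutual information, and a margin against its fluctuations. Let

$$\Delta(k)\triangleq U(k)+F(k),\qquad \Delta^*\triangleq\min_{1\le k\le\bar t}\Delta(k).$$

Section IV reduces the coding problem to an optimization over $\mathcal P$. Section V shows that, in the regime considered there, the optimal shortfall from $C_\infty$ is asymptotically $\Delta^*$.

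## IV. Nonasymptotic Bounds

Let $V$ be uniformly distributed over the $n\times r$ matrices with orthonormal columns, and let $P=\operatorname{diag}(\mathbf p)$. Define

$$G(\mathbf p)\triangleq\log\det(I_r+nV^{\mathsf H}PV),\qquad \Omega(\mathbf p)\triangleq\frac rn\sum_i\log(1+np_i).$$

With independent copies $G_1,\dots,G_l$ of $G$, set

$$\Gamma(\alpha)\triangleq\max_{\mathbf p_1,\dots,\mathbf p_l\in\mathcal P}\ q_\alpha\Big[\frac1l\sum_{j=1}^l\big(G_j(\mathbf p_j)-\Omega(\mathbf p_j)\big)\Big].\tag{5}$$

The maximum exists because $G$ is uniformly continuous in $(\mathbf p,V)$. This quantity differs from an outage capacity in two ways: the fading matrix is replaced by $\sqrt n\,V$, and the cost $\Omega$ is subtracted.

### A. Achievability

Consider one block. Write $Y=Y_0K$, where $Y_0$ is an orthonormal basis of $\operatorname{span}(Y)$ and $K\in\mathbb C^{r\times r}$. Up to a constant, Lebesgue measure is the product of the uniform law of the span and $|\det K|^{2(n-r)}dK$.

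Integrate the Gaussian density over $K$, substituting $(Y_0^{\mathsf H}\Sigma^{-1}Y_0)^{-1/2}K$ for $K$. This shows that the span has density $e^{\imath(X;Y)}$ with respect to the uniform law, where

$$\imath(X;Y)=n\log\frac{\det(Y^{\mathsf H}Y)}{\det(Y^{\mathsf H}\Sigma^{-1}Y)}-r\log\det\Sigma.\tag{6}$$

This is the complex form of the matrix angular central Gaussian law [13]. Given $X$, write $Y=\Sigma^{1/2}Z$ with $Z$ standard Gaussian, and put $V=Z(Z^{\mathsf H}Z)^{-1/2}$. We see that $\imath(X;Y)$ is distributed as $n(G(\mathbf p)-\Omega(\mathbf p))$.

**Theorem 1.** For $0<\tau<\epsilon<1$,

$$R^*\ge\Gamma(\epsilon-\tau)+\frac{\log\tau}{ln}.$$

For any fixed allocations, the corresponding quantile in (5) gives such a bound with codewords that all have those allocations.

*Proof.* Fix the allocations and rotate each input block by an independent Haar unitary matrix. The output spans are then independent and uniform. Hence the sum $\imath$ of the terms (6) is the information density between the input and the spans. Feinstein's lemma [14] gives a code with maximal error probability at most $\epsilon$ and $M\ge e^\gamma(\epsilon-\mathbb P[\imath<\gamma])$. Take $\gamma=q_{\epsilon-\tau}[\imath]$. ∎

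### B. Converse

Let $\Gamma_r(m)=\int_{D\succ0}(\det D)^{m-r}e^{-\operatorname{tr}D}\,dD$ be the complex multivariate Gamma function, and put

$$\omega_m\triangleq\frac{(m/e)^{mr}}{\Gamma_r(m)},\qquad c_n\triangleq\frac{\omega_n}{\omega_r}(1+n\rho)^{r^2}.$$

Stirling's formula gives $\omega_m\asymp m^{r^2/2}$. Thus $\log c_n=\frac32r^2\log n+O(1)$, with no dependence on $t$.

**Theorem 2.** For $0<\tau<1-\epsilon$,

$$R^*\le\Gamma(\epsilon+\tau)+\frac{\log c_n}{n}-\frac{\log\tau}{ln}.$$

The bound also holds under an average error constraint.

*Proof.* We use the meta-converse argument [15] with an envelope of output densities, in the spirit of [1]. In one block, put $D=Y^{\mathsf H}Y$ and $A=Y^{\mathsf H}\Sigma^{-1}Y$. The conditional density $f$ of the output satisfies

$$f(Y|X)\,e^{-\imath(X;Y)}=\pi^{-nr}(\det D)^{-n}\big(e^{-\operatorname{tr}A/n}\det A\big)^n.$$

Bound $n-r$ of the last $n$ factors by their maximum $(n/e)^r$. In the other $r$ factors use $D/(1+n\rho)\preceq A\preceq D$. This gives $f(Y|X)\le e^{\imath(X;Y)}\nu(Y)$, where

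$$\nu(Y)=\pi^{-nr}(n/e)^{r(n-r)}(\det D)^{r-n}\exp\Big(-\frac{r\operatorname{tr}D}{n(1+n\rho)}\Big).$$

The image of $dY$ under $Y\mapsto D$ is $\pi^{nr}\Gamma_r(n)^{-1}(\det D)^{n-r}dD$, so $\int\nu\,dY=c_n$.

Let $\gamma=ln\,\Gamma(\epsilon+\tau)$. Every codeword satisfies $\mathbb P[\imath>\gamma]\le1-\epsilon-\tau$. On the event $\imath\le\gamma$, its output density is at most $e^\gamma\prod_j\nu(Y_j)$. Summing over the disjoint decoding regions gives

$$1-\epsilon\le1-\epsilon-\tau+e^\gamma c_n^l/M,$$

which is the claim. ∎

## V. Asymptotic Analysis

### A. The Leading Term

**Theorem 3.** Fix $r$ and $\rho>0$. Along every sequence of parameters $(n,t,l,\epsilon)$ such that

$$\bar t\to\infty,\qquad\limsup\epsilon<\tfrac12,\qquad\log(1/\epsilon)=o(l\bar t),$$

we have

$$R^*=C_\infty-(1+o(1))\,\Delta^*.$$

*Proof.* See Appendix B. ∎

**Corollary 4.** Fix $r$ and $\rho>0$, and let $n\to\infty$.

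1. Let $l=1$, let $\epsilon<1/2$ be fixed, and let $t\to\infty$. Every minimizer of $\Delta$ on $[1,\bar t]$ is asymptotic to $\min\{t,k_n\}$. If $t\ge k_n$, then (3) holds.
2. Let $l=1$, $t\ge n$, $\epsilon\to0$, and $\log(1/\epsilon)=o(n)$. Then $\delta=C_\infty-R^*$ satisfies
$$\log\frac1\epsilon\sim\frac{2n\delta^3}{27r^2\theta^2\log(1/\delta)}.$$
3. For $t\ge n$, the Shannon capacity of the block-fading channel is
$$C_\infty-(1+o(1))\,r^{3/2}\theta\sqrt{\frac{\log n}n}.$$

*Proof.* A minimizer satisfies $k\to\infty$ and $k/n\to0$, by (9) below. In this range,

$$kU'(k)\sim U(k)\sim\frac{rk}n\log\frac nk,$$

and, if $l=1$, then $-kF'(k)\sim F(k)/2\sim\frac12\theta z\sqrt{r/k}$.

In part 1, it follows that $\Delta'$ is negative below $(1-\eta)k_n$ and positive above $(1+\eta)k_n$ in this range, for every fixed $\eta>0$. Also $\Delta(k_n)\sim rk_n(\log n)/n$, which gives (3).

In part 2, the minimizer is interior, so $F\sim2U$ and $\delta\sim3U$. Thus $4\delta^3/27\sim UF^2\sim r^2\theta^2z^2\log(1/\delta)/n$. Now use $z^2\sim2\log(1/\epsilon)$.

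In part 3, choose for each $n$ an $\epsilon\le1/4$ and an $l\ge n^2z^2$ such that $R^*$ is within $1/n$ of capacity. The last term of $F$ is then negligible. The remaining two terms are minimized at $k\sim\theta\sqrt{rn/\log n}$, with the stated value. ∎

**Remark 1.** For $l=1$, $t\ge n$, and fixed $\epsilon$, receiver CSI permits the rate $C_\infty-O(n^{-1/2})$. To see this, apply Feinstein's lemma to i.i.d. Gaussian inputs of total power $\rho(1-n^{-1/2})$. The power constraint fails with probability at most $1/t$. Given the fading, the information density has variance $O(n)$ and mean $nC_\infty+O_P(\sqrt n)$. By (3), receiver CSI therefore changes the order of the penalty for large arrays when $\epsilon<1/2$.

### B. The Quasi-Static Channel to Within $O(\log n/n)$

Let $J_{n,k}(\epsilon)$ be the $\epsilon$-quantile of $G(\mathbf p)$ for a $k$-flat allocation. For $r=1$ and $k<n$, it equals $\log(1+n\rho b/k)$, where $b$ is the $\epsilon$-quantile of $\mathrm{Beta}(k,n-k)$.

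**Theorem 5.** Let $l=1$, and fix $r$, $\rho>0$, and $\epsilon\in(0,1/2)$. There are constants $t_0$ and $K_0$, depending only on $(r,\rho,\epsilon)$, such that for all $n,t\ge t_0$,

$$\left|R^*-\max_{k\in\{1,\dots,\bar t\}}\Big\{J_{n,k}(\epsilon)-\frac{rk}n\log\Big(1+\frac{n\rho}k\Big)\Big\}\right|\le K_0\frac{\log n}n.$$

Codes with a flat allocation attain $R^*$ to this order of accuracy. As $n,t\to\infty$, every maximizing $k$ satisfies $k\sim\min\{t,k_n\}$.

*Proof.* See Appendix C. ∎

**Remark 2.** The finitely many values $t<t_0$ are covered by (1). Together, the two results determine $R^*$ to within $O(\log n/n)$ uniformly over all $t\ge1$.

### C. High SNR

Fix $n\ge2$, $l$, $t$, and $r$. For $x>0$, let $d^*(x)$ be the supremum of the $d>0$ for which

$$\liminf_{\rho\to\infty}\frac{R^*(n,l,\rho^{-d})}{\log\rho}\ge x,$$

and let $d^*(x)=0$ if there is no such $d$. Let $d_{k,r}$ be the coherent tradeoff curve [16]. It interpolates linearly between the points $(b,(k-b)(r-b))$, $b=0,\dots,\min\{k,r\}$, and vanishes afterwards.

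**Theorem 6.** For every $x>0$, with $k$ ranging over the integers,

$$l\max_{1\le k\le\min\{t,n/2\}}d_{k,r}\Big(\frac{nx}{n-k}\Big)\le d^*(x)\le l\max_{1\le k\le\min\{t,n-1\}}d_{k,r}\Big(\frac{nx}{n-k}\Big).$$

In particular, the bounds coincide if $n\ge2t$.

*Proof.* See Appendix D. ∎

**Remark 3.** Put $m^*=\min\{t,r,\lfloor n/2\rfloor\}$. The expression in [7, Eq. (19)], stated there for $n\ge2m^*+r+1$, corresponds to the curve $l\,d_{t,r}(nx/(n-m^*))$. For $(n,t,r,l)=(4,2,1,1)$ and $x=3/8$, it gives diversity $1$. Theorem 6 gives $d^*(3/8)=1/2$.

## VI. Conclusion

On a quasi-static i.i.d. Rayleigh channel without CSI, with fixed $r$, $\rho$, and $\epsilon<1/2$, the blocklength limits the number of useful transmit antennas to order $(n/\log n)^{2/3}$. Equal power on a subset is optimal to within $O(\log n/n)$ for large arrays, but the size of the subset cannot be read from the outage capacity.

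Some questions remain open here. The proof gives no explicit value of $t_0$, and it does not treat other fading laws or a growing number of receive antennas. For $n<2t$, the bounds of Theorem 6 need not coincide.

## Appendix A: Auxiliary Results

Besides the central limit theorem (CLT) and Bernstein's inequality, we use three published facts.

- **(F1)** If $f$ is an integrable convex function of a Gaussian vector, then $\mathbb P[f\le\mathbb Ef]\ge1/2$ [17].
- **(F2)** A log-concave probability density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$ [18].
- **(F3)** A real polynomial $f$ of degree at most two in a Gaussian vector satisfies $\mathbb Ef^4\le81(\mathbb Ef^2)^2$ [19]. By Minkowski's inequality, a sum $\xi$ of squares of such polynomials satisfies $\mathbb E\xi^2\le81(\mathbb E\xi)^2$.

For a positive definite $r\times r$ matrix $A$, let $\Psi(A)=\operatorname{tr}A-r-\log\det A$. This function is convex and nonnegative, and $\Psi(I+A)\sim\|A\|^2/2$ as $A\to0$.

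Let $Z$ be an $n\times r$ standard complex Gaussian matrix, and put

$$W=\frac{Z^{\mathsf H}Z}n,\qquad S=Z^{\mathsf H}PZ,\qquad N=\Psi\Big(\frac{W+S}{1+\rho}\Big).$$

Taking $V=Z(Z^{\mathsf H}Z)^{-1/2}$ gives

$$G=\log\det(W+S)-\log\det W=C_\infty+\frac{\operatorname{tr}S-\rho\operatorname{tr}W}{1+\rho}-N+\Psi(W).\tag{7}$$

A normalized Wishart matrix $W^{(m)}$ with $m$ degrees of freedom has density $\omega_me^{-m\Psi(A)}(\det A)^{-r}$. Hence

$$\mathbb E\,e^{m\Psi(W^{(m)})/2}=\omega_m/\omega_{m/2}=O(1),\qquad m\to\infty.\tag{8}$$

**Lemma 7.** Let $\mathbf p_1,\dots,\mathbf p_l\in\mathcal P$. Select any subset of their entries, with sum $l\rho\mu>0$ and sum of squares $w$. Put $\kappa=l\rho^2\mu^2/w$. Then

$$\kappa\le\bar t\qquad\text{and}\qquad\frac1l\sum_j\Omega(\mathbf p_j)\ge\mu\,U(\kappa).$$

*Proof.* The first claim is the Cauchy–Schwarz inequality. The function

$$p\mapsto\frac{\log(1+np)}p=\int_0^n\frac{du}{1+up}$$

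is convex. Jensen's inequality, with weights proportional to the selected entries, gives $\sum\log(1+np)\ge l\kappa\log(1+\mu n\rho/\kappa)$. Since $\mu\le1$, concavity of the logarithm completes the proof. ∎

## Appendix B: Proof of Theorem 3

### A. Preliminaries

Let $k$ minimize $\Delta$ on $[1,\bar t]$. Evaluating $\Delta$ at a point much larger than $1+z^2/l$ and much smaller than $\bar t$ shows that $\Delta^*\to0$. Therefore

$$k\to\infty,\qquad k/n\to0,\qquad z^2/(lk)\to0.\tag{9}$$

In particular, $U(yk)\sim yU(k)$ for fixed $y>0$. The inequalities $\Delta(k)\le\Delta(k/2)$ and $F(k/2)\le2F(k)$ now give, eventually,

$$F(k)\le\Delta^*\le4F(k).\tag{10}$$

Take $\tau=\epsilon/n$ in Theorems 1 and 2. The additive terms are $O(\log n/n+z^2/(ln))$, which is $o(U(k))$ by (9). Replacing $\epsilon$ by $\epsilon\pm\tau$ changes $z$, and hence $\Delta^*$, by a factor $1+o(1)$. It therefore suffices to prove, along every admissible sequence, that

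$$\Gamma(\epsilon)=C_\infty-(1+o(1))\Delta^*.\tag{11}$$

Passing to subsequences, we may assume that $z$ has a limit in $(0,\infty]$. Fix a small $\eta>0$.

### B. Achievability

Round $k$ down, which changes $\Delta(k)$ by a factor $1+o(1)$. Use a $k$-flat allocation in every block.

The sum over the blocks of the linear term in (7) is a weighted sum of independent centered $\mathrm{Gamma}(r,1)$ variables. The weights have magnitude at most $\theta/k$, and the variance is asymptotic to $\varsigma^2=lr\theta^2/k$. By (9), $z\theta/(k\varsigma)\to0$.

Hence, for some $\eta'>0$, this sum falls below $-(1+\eta)z\varsigma$ with probability at most $(1-\eta')\epsilon$. This follows from the CLT if $z$ is bounded, and from Bernstein's inequality if $z\to\infty$.

Next, $(W+S)/(1+\rho)=(1-\theta)W^{(n)}+\theta W^{(k)}$. By convexity and (8), $\mathbb Ee^{kN/2}=O(1)$. By the CLT, $kN$ converges in distribution to $\theta^2\chi^2_{r^2}/2$, so $\mathbb EN\sim r^2\theta^2/(2k)$. Bernstein's inequality shows that, outside an event of probability $\eta'\epsilon/2$,

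$$\sum_jN_j\le l\,\mathbb EN+O\Big(\frac{z\sqrt l+z^2}k\Big)=l\,\mathbb EN+o(z\varsigma).$$

Since $\Psi(W)\ge0$ and $\Omega=U(k)$, we obtain $\Gamma(\epsilon)\ge C_\infty-(1+\eta+o(1))\Delta^*$.

### C. Converse

Consider any sequence of allocations, with entries $p_{ji}$. Put $K=16\rho/\eta$ and

$$v_j=\sum_ip_{ji}\min\{p_{ji},K/k\},\qquad v=\sum_jv_j,$$

$$\lambda=\frac{(1-\eta)z}{\sqrt{r(v+\eta^2l/k)}},\qquad\delta_{ji}=\lambda\min\{p_{ji},K/k\}.$$

By (9), $\max\delta_{ji}\to0$. Moreover, $a^2\triangleq r\sum\delta_{ji}^2\le(1-\eta)^2z^2$. Let $\tilde{\mathbb P}$ be the law under which the entries in row $i$ of $Z_j$ have variance $1-\delta_{ji}$.

*Step 1: If $\tilde{\mathbb P}[\mathcal E]\ge1/2-o(1)$, then eventually $\mathbb P[\mathcal E]\ge\epsilon$.*

Let $\Lambda=\log(d\tilde{\mathbb P}/d\mathbb P)$, so that $\mathbb P[\mathcal E]=\tilde{\mathbb E}[e^{-\Lambda};\mathcal E]$. Under $\tilde{\mathbb P}$,

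$$\Lambda=\sum_{j,i}\Big(-r\log(1-\delta_{ji})-r\delta_{ji}-\delta_{ji}(\gamma_{ji}-r)\Big)$$

with i.i.d. $\mathrm{Gamma}(r,1)$ variables $\gamma_{ji}$. Its mean is $(1+o(1))a^2/2$ and its variance is $a^2$.

If $z\to\infty$, Chebyshev's inequality gives

$$\mathbb P[\mathcal E]\ge(1/4-o(1))\,e^{-(1+o(1))a^2/2-2a},$$

which eventually exceeds $Q(z)$. If $z$ is bounded, pass to a subsequence on which $a\to a_0$. Then $\Lambda$ converges in distribution to $\mathcal N(a_0^2/2,a_0^2)$. Among events of given probability, the integral of $e^{-\Lambda}$ is smallest on an upper tail of $\Lambda$. Thus $\liminf\mathbb P[\mathcal E]\ge Q(a_0)>\lim\epsilon$.

*Step 2: The terms of (7) under $\tilde{\mathbb P}$.*

By (F1), with probability at least $1/2$,

$$\sum_j\operatorname{tr}S_j\le r\sum_{j,i}p_{ji}-\lambda rv\le r\sum_{j,i}p_{ji}-(1-\eta)z\sqrt{rv}+\eta z\sqrt{rl/k}.\tag{12}$$

For the terms involving $W$, note that

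$$\frac1n\sum\delta_{ji}\le\frac{\lambda l\rho}n=o(l\Delta^*),\qquad\sqrt{l/n}=o(l\Delta^*).$$

Chebyshev's inequality gives $\sum_j\operatorname{tr}W_j=lr+o_P(l\Delta^*)$.

In one block, write $Z=(I-D)^{1/2}Z^0$, where $D=\operatorname{diag}(\delta_i)$ and $Z^0$ is standard Gaussian. Define $W^0$ and $V^0$ from $Z^0$. Then

$$\Psi(W)\le\Psi(W^0)-\log\det(I-V^{0\mathsf H}DV^0)\le\Psi(W^0)+2\operatorname{tr}(V^{0\mathsf H}DV^0).$$

By (8), $\sum_j\Psi(W_j)$ has mean at most $O(l/n)+(2r/n)\sum\delta_{ji}$. It is therefore $o_P(l\Delta^*)$.

It remains to bound $N_j$ from below. Let

$$\xi_j=\Big\|\frac{W_j+S_j}{1+\rho}-I\Big\|^2,\qquad\mu_j=\frac{(1-\eta)r^2v_j}{(1+\rho)^2}.$$

A standard Gaussian row vector $h$ satisfies $\mathbb E\|h^{\mathsf H}h-I\|^2=r^2$. Adding the variances of the independent rows shows that $\tilde{\mathbb E}\xi_j\ge\mu_j$ eventually.

Put $K'=81/\eta$ and $\xi_j'=\min\{\xi_j,K'\mu_j\}$. By (F3) and the inequality $\min\{y,K'\}\ge y-y^2/K'$,

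$$\tilde{\mathbb E}\xi_j'\ge\mu_j\,\tilde{\mathbb E}\min\{\xi_j/\tilde{\mathbb E}\xi_j,\,K'\}\ge(1-\eta)\mu_j.$$

Since $v_j\le K\rho/k$, we have $\max_j\mu_j=O(1/k)$. The function $\Psi$ increases along rays from $I$, so $N_j\ge(1/2-o(1))\xi_j'$ uniformly. The variance of $\sum_j\xi_j'$ is $O(v/k)$. Hence, with probability tending to one,

$$\sum_jN_j\ge(1-3\eta)\frac{r^2v}{2(1+\rho)^2}-o(\sqrt v).\tag{13}$$

Set $\kappa_0=l\rho^2/v$, with $F(\infty)=0$. Then

$$lF(\kappa_0)=\frac{r^2v}{2(1+\rho)^2}+\frac{z\sqrt{rv}}{1+\rho}.$$

Combining these estimates with (7) and Step 1, we find that the $\epsilon$-quantile in (5) is eventually at most

$$C_\infty-(1-3\eta)B+O(\eta)\Delta^*,\tag{14}$$

where the implied constant depends only on $r$ and $\rho$, and

$$B=\frac1l\sum_j\Omega(\mathbf p_j)+\frac r{1+\rho}\Big(\rho-\frac1l\sum_{j,i}p_{ji}\Big)+F(\kappa_0).$$

*Step 3: Eventually $B\ge(1-2\eta)^2\Delta^*$.*

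If $\sum p_{ji}<(1-\eta)l\rho$, this follows from $\Delta^*\to0$. If $\kappa_0\le k/16$, then $F(\kappa_0)\ge4F(k)\ge\Delta^*$ by (10).

In the remaining case, the entries larger than $K/k$ have total mass at most $vk/K\le\eta l\rho$. Apply Lemma 7 to the other entries. They have $\mu\ge1-2\eta$ and $w\le v$, so

$$1\le(1-2\eta)^2\kappa_0\le\kappa\le\bar t.$$

Thus $B\ge(1-2\eta)U(\kappa)+(1-2\eta)^2F(\kappa)\ge(1-2\eta)^2\Delta^*$.

Substituting this in (14) and letting $\eta\to0$ proves (11). ∎

## Appendix C: Proof of Theorem 5

Consider any sequence with $n,t\to\infty$, and let $k$ minimize $\Delta$ on $[1,\bar t]$. Now $l=1$ and $z$ is fixed, so (10) gives

$$\Delta^*\asymp k^{-1/2},\qquad n/k^{3/2}\to\infty.\tag{15}$$

The second relation follows from $U(k)=O(k^{-1/2})$ and $k/n\to0$.

Write $q_\alpha(\mathbf p)=q_\alpha[G(\mathbf p)]$. All levels $\alpha$ below tend to $\epsilon$. Call a sequence of allocations *regular* if

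$$\sum_ip_i=\rho,\qquad\|\mathbf p\|^2\sim\rho^2/k,\qquad\max_ip_i=o(k^{-1/2}).$$

### A. Maximizers Are Regular

**Lemma 8.** Suppose that

$$q_\alpha(\mathbf p)-\Omega(\mathbf p)=C_\infty-(1+o(1))\Delta^*.\tag{16}$$

If $\mathbf p$ has total power $\rho$, or if it attains $\Gamma(\alpha)$, then it is eventually of total power $\rho$ and is regular.

*Proof.* By (7), uniformly in $\mathbf p$,

$$G\le C_\infty+\frac{\operatorname{tr}S-r\rho}{1+\rho}+O_P(n^{-1/2}).\tag{17}$$

The variable $\operatorname{tr}S$ is a weighted sum of independent Gamma variables. It is log-concave, its mean is at most $r\rho$, and its variance is $r\|\mathbf p\|^2$. Since $\epsilon<1/2$, facts (F1) and (F2) give $q_\alpha(\mathbf p)\le C_\infty-c\|\mathbf p\|+O(n^{-1/2})$ for some $c>0$. Hence

$$c\|\mathbf p\|+\Omega(\mathbf p)\le(1+o(1))\Delta^*,\qquad q_\alpha(\mathbf p)\to C_\infty.\tag{18}$$

For $T\succeq0$ and $y\ge1$, we have $\det(I+yT)-1\ge y(\det(I+T)-1)$. At $y=1$, the function $q_\alpha(y\mathbf p)$ therefore increases at rate at least $1-e^{-q_\alpha(\mathbf p)}$. The function $\Omega(y\mathbf p)$ increases at rate at most $\Omega(\mathbf p)=o(1)$. Thus a maximizer eventually has total power $\rho$.

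Call an entry small if it is at most $k^{-3/4}$, and large otherwise. Let $\sigma_s^2$ and $\sigma_b^2$ be the sums of squares of the small and the large entries. By (18), the large entries have mass $O(k^{-1/4})$. Lemma 7, applied to the small entries, gives

$$\Omega(\mathbf p)\ge(1-o(1))U(\kappa),\qquad\kappa\sim\rho^2/\sigma_s^2,\qquad\kappa\le\bar t.$$

We claim that $\kappa\asymp k$. The lower bound follows from (18). If $\kappa\ge2k$, then $2k\le\bar t$, and $\Delta(k)\le\Delta(2k)$ gives $\Delta^*\le5U(k)$. By (18), eventually $U(\kappa)\le6U(k)$, and so $\kappa\le7k$.

The small entries therefore satisfy Lyapunov's condition. Along a subsequence,

$$\frac{\operatorname{tr}S-r\rho}{\sqrt r\,\sigma_s}\ \Longrightarrow\ g+\Xi,$$

where $g$ is standard normal and $\Xi$, the contribution of the large entries, is independent of $g$. Fourth moments are bounded, so $\operatorname{Var}\Xi=\lim\sigma_b^2/\sigma_s^2$. Fact (F1) implies $\mathbb E\Phi(-\Xi)\ge1/2$.

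The function $u\mapsto\Phi(\Phi^{-1}(u)-z)$ has derivative $e^{z\Phi^{-1}(u)-z^2/2}$, so it is increasing and strictly convex. Jensen's inequality gives

$$\mathbb P[g+\Xi\le-z]\ge Q(z),$$

with strict inequality if $\operatorname{Var}\Xi>0$. By (17),

$$C_\infty-q_\alpha(\mathbf p)+\Omega(\mathbf p)\ge(1-o(1))\big(\Delta(\kappa)+c'F(\kappa)\big),$$

where $c'\ge0$, and $c'>0$ if $\operatorname{Var}\Xi>0$. As $F(\kappa)\asymp\Delta^*$, condition (16) forces $\sigma_b=o(\sigma_s)$ and $\Delta(\kappa)\sim\Delta^*$.

Finally, $\Delta(yk)\sim yU(k)+y^{-1/2}F(k)$ locally uniformly in $y>0$. By (10), every subsequential limit of this function divided by $\Delta^*$ is strictly convex. On the limiting feasible interval it is minimized at $y=1$, and hence only there. Thus $\kappa\sim k$, which proves regularity. ∎

### B. The Effect of a Power Transfer

Let $\partial_i$ denote differentiation with respect to $p_i$, and put $\beta=\theta z\sqrt{rk}/\rho^2$.

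**Lemma 9.** Along every regular sequence, $q_\alpha(\mathbf p)$ is eventually continuously differentiable in $\alpha$ and along the simplex $\sum p_i=\rho$, with one-sided derivatives at the boundary. Uniformly in $i,j\le\bar t$,

$$\frac{\partial q_\alpha}{\partial\alpha}=O(k^{-1/2}),\qquad(\partial_i-\partial_j)q_\alpha=-(1+o(1))\,\beta\,(p_i-p_j).$$

*Proof.* Give the $r\times r$ Hermitian matrices the inner product $\operatorname{tr}(AB)$. Consider the pair

$$(a,b)=\big(\sqrt k\,(S/\rho-I),\ \sqrt n\,(W-I)\big).$$

With $\mathrm i=\sqrt{-1}$, its characteristic function is

$$\varphi(A,B)=\prod_{m=1}^n\frac{e^{-\mathrm i\operatorname{tr}T_m}}{\det(I-\mathrm iT_m)},\qquad T_m=\frac{\sqrt k\,p_m}\rho A+\frac B{\sqrt n}.$$

Let $L^2=\|A\|^2+\|B\|^2$. Regularity and $k/n\to0$ give

$$\sum_m\|T_m\|^2=(1+o(1))L^2,\qquad\|T_m\|^2\le\zeta L^2,$$

where $\zeta=k\max_mp_m^2/\rho^2+1/n\to0$. Thus $\varphi\to e^{-L^2/2}$ pointwise. The inequality $|\det(I-\mathrm iT)|^2\ge1+\|T\|^2$ and concavity of the logarithm also give

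$$|\varphi|\le(1+\zeta L^2)^{-1/(4\zeta)}.\tag{19}$$

The right side decreases as $\zeta$ decreases. It therefore eventually provides a uniform bound that decays faster than any prescribed power of $L$.

Let $R_m=(I-\mathrm iT_m)^{-1}$, which has operator norm at most one. The identity $R_i-R_j=\mathrm iR_i(T_i-T_j)R_j$ yields

$$(\partial_i-\partial_j)\varphi=\frac k{\rho^2}(p_i-p_j)\,\chi,\qquad\chi=-\varphi\operatorname{tr}(AR_iAR_j).\tag{20}$$

Pointwise, $\chi\to-\|A\|^2e^{-L^2/2}$.

Since $\|R_m-I\|\le\|T_m\|$, the first derivatives of $\log\varphi$ in $(A,B)$ are $O(L)$. Its derivatives of each higher order are $O(1)$. Every derivative of $\varphi$ or $\chi$ of fixed order is consequently bounded by $|\varphi|$ times a fixed polynomial in $L$. By the Arzelà–Ascoli theorem, (19), and dominated convergence, all these derivatives converge in $L^1$.

Let $f$ and $h$ be the inverse Fourier transforms of $\varphi$ and $\chi$. It follows that $f$ converges to the standard Gaussian density $f_\infty$, and $h$ converges to the Laplacian of $f_\infty$ in the variable $a$. Both limits hold uniformly after multiplication by any fixed polynomial.

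Put $x=C_\infty+\theta y\sqrt{r/k}$ with $y$ bounded. By (7), the indicator of $\{G\le x\}$, viewed as a function of $(a,b)$, approaches that of $\{\operatorname{tr}a\le y\sqrt r\}$ almost everywhere. The set $\{G\le x\}$ in these coordinates does not depend on $\mathbf p$. Integrating $f$ and $h$ over it gives

$$\mathbb P[G\le x]=\Phi(y)+o(1),\qquad(\partial_i-\partial_j)\mathbb P[G\le x]=\frac k{\rho^2}(p_i-p_j)\big(\phi'(y)+o(1)\big).\tag{21}$$

For the derivative in $x$, write $a=uI/\sqrt r+a_0$ with $a_0$ traceless. For fixed $(a_0,b)$, the function $G$ increases in $u$, with

$$\frac{\partial G}{\partial u}=\frac\rho{\sqrt{rk}}\operatorname{tr}(W+S)^{-1}.$$

The density of $G$ at $x$ is the integral over $(a_0,b)$ of $f/(\partial G/\partial u)$, evaluated where $G=x$. For fixed $(a_0,b)$, this point satisfies $u-y\to0$ and $W+S\to(1+\rho)I$. Moreover,

$$1/\operatorname{tr}(W+S)^{-1}\le\operatorname{tr}(W+S)=O(1+\|a\|+\|b\|).$$

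Dominated convergence gives

$$\frac\partial{\partial x}\mathbb P[G\le x]=\frac{\sqrt k}{\theta\sqrt r}\big(\phi(y)+o(1)\big).\tag{22}$$

The same bounds show that the derivatives in (21) and (22) are continuous. At $x=q_\alpha(\mathbf p)$ we have $y\to-z$, and $\phi'(-z)=z\phi(z)$. The implicit function theorem completes the proof. ∎

### C. Maximizers Are Flat Except for One Entry

Take $\tau=\epsilon/n$ and $\alpha=\epsilon+\tau$. Let $\mathbf p$ attain $\Gamma(\alpha)$, with its entries in decreasing order. By (11) and Lemma 8, it is regular.

Each transfer below changes $\|\mathbf p\|^2$ by $O(p_1^2)$ and keeps all entries at most $2p_1$. It therefore preserves regularity. Since Lemma 9 holds along every regular sequence, it holds uniformly along these transfers.

Put $s_i=1+np_i$ and $s_c^2=rn/\beta$. Lemma 9 gives

$$(\partial_i-\partial_j)(q_\alpha-\Omega)=\beta\,(p_i-p_j)\Big(\frac{s_c^2}{s_is_j}-1+o(1)\Big).\tag{23}$$

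Since $p_1\ge\|\mathbf p\|^2/\rho\sim\rho/k$, relation (15) implies $s_1/s_c\to\infty$.

Suppose that $0<p_j<p_1$. Moving power from entry $1$ to entry $j$ cannot improve the objective, so (23) forces

$$s_1s_j\le2s_c^2,\qquad\text{and hence}\qquad s_j=o(s_c).\tag{24}$$

If there were two such entries, (23) would show that moving all the power of the smaller to the larger strictly improves the objective. Therefore

$$\mathbf p=(\underbrace{p_1,\dots,p_1}_{m},w,0,\dots,0),\qquad0\le w<p_1.$$

If $w>0$, spread it evenly over the first $m$ entries. This does not increase $\Omega$. By Lemma 9 and (24), it decreases $q_\alpha$ by at most

$$3\beta p_1w\le6\beta s_c^2/n^2=6r/n.$$

The resulting $m$-flat allocation is regular. By Lemma 9, lowering its quantile level from $\epsilon+\tau$ to $\epsilon-\tau$ costs $o(1/n)$. Eventually, then,

$$\Gamma(\epsilon+\tau)\le J_{n,m}(\epsilon-\tau)-U(m)+\frac{7r}n\quad\text{for some }m\le\bar t.\tag{25}$$

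This holds along every sequence with $n,t\to\infty$. Hence it holds for all $n,t\ge t_0$, for some $t_0$.

The maximum in Theorem 5 lies between $J_{n,m}(\epsilon-\tau)-U(m)$ and $\Gamma(\epsilon+\tau)$. Theorem 1 for the $m$-flat allocation, Theorem 2, and (25) now prove the expansion and its achievability by flat allocations.

Finally, a maximizing flat allocation satisfies (16), so it is regular by Lemma 8. Its number of active antennas is therefore asymptotic to $k$, and $k\sim\min\{t,k_n\}$ by Corollary 4. ∎

## Appendix D: Proof of Theorem 6

In this appendix, constants may depend on $(n,l,t,r)$ but not on $\rho$.

### A. Achievability

We use the following result, proved in [20] for $l=1$ and in [21] for general $l$. Suppose that the receiver has CSI, that there are $k$ transmit antennas, and that the $l$ blocks have length $T\ge k$. Then, for $0<y<\min\{k,r\}$, there are codes with $\rho^{lTy+o(1)}$ codewords of energy $O(\rho)$ whose average error probability is at most $\rho^{-l\,d_{k,r}(y)+o(1)}$.

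Let $k\le\min\{t,n/2\}$. Start each block with the pilot matrix $\sqrt\rho\,I_k$, and use the other $T=n-k$ symbols for data. The conditional mean $\hat H$ of the fading has i.i.d. $\mathcal{CN}(0,\theta)$ entries. For a data matrix $X$ with $\|X\|^2\le T\rho$, the residual $Y-X\hat H$ is Gaussian and independent of $\hat H$. Its column covariance satisfies

$$I\preceq I+\frac{XX^{\mathsf H}}{1+\rho}\preceq nI.$$

Its density is thus at most a constant times that of white Gaussian noise of variance $n$.

Take a coherent code for SNR $c\rho$ and multiply it by $\sqrt{n/\theta}$, with $c>0$ small enough to meet the power constraint. Nearest-neighbor decoding based on $\hat H$ errs with probability at most a constant times the coherent error probability. Discarding half of the codewords gives a maximal error guarantee. Taking $y=nx/(n-k)$ proves the lower bound.

### B. Converse

Consider codes with $M\ge\rho^{lnx-o(1)}$, and fix $0<x'<x$. Cap each eigenvalue of each $\Sigma_j$ at $\rho$ and round it down to a power of two. There are $\rho^{o(1)}$ possible outcomes. We may therefore keep $\rho^{lnx-o(1)}$ codewords that have the same rounded eigenvalues $\rho^{a_{j1}}\ge\dots\ge\rho^{a_{jn}}$.

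*Step 1: A packing bound.* Work in one block and omit $j$. For $0\le u<1$, let $A(u)=\#\{i:a_i>u\}\le\bar t$. Choose any nonincreasing integer function $B$ with $0\le B\le\min\{A,r\}$. For $m\le\min\{n,r\}$, let $b_m$ be the length of $\{u:B(u)\ge m\}$, so that $b_m\le a_m$.

In the eigenbasis of a codeword's covariance, consider all outputs $Y=LT$ of the following form.

- The matrix $T$ is upper trapezoidal, with unit diagonal and entries of modulus at most one.
- The matrix $L$ is lower trapezoidal, with $|L_{im}|^2\le\rho^{\min\{a_i,b_m\}}$ and $|L_{mm}|^2\ge\rho^{b_m}/2$.

The inner dimension is $\min\{n,r\}$. This parametrization is injective, and its Jacobian is $\prod_m|L_{mm}|^{2(r-m)}$. The resulting set has volume a constant times $\rho^{v}$, where

$$v=\sum_m\Big((r-m)b_m+\sum_{i\ge m}\min\{a_i,b_m\}\Big)=\int_0^1B(A+r-B)\,du.$$

On this set $|Y_{im}|^2=O(\rho^{a_i})$, so the output density is at least a constant times $\rho^{-r\int A}$.

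Removing the first $m-1$ rank-one terms of $LT$ shows that the $m$th squared singular value of $Y$ is $O(\rho^{b_m})$. The sets of all codewords therefore lie in the common region defined by these bounds. By the Jacobian of the singular value decomposition [16], its volume is $O(\rho^{v'})$, where

$$v'=\sum_m(n+r-2m+1)b_m=\int_0^1B(n+r-B)\,du.$$

Take products over the blocks, and define

$$\mathcal I=\sum_j\int B_j(n-A_j),\qquad\mathcal D=\sum_j\int(A_j-B_j)(r-B_j).$$

If $\mathcal I\le lnx'$, the volumes of the codewords' sets eventually add up to more than twice the volume of the common region. For some codeword, at least half of its set then lies outside its decoding region. Its error probability is at least a constant times $\rho^{-\mathcal D}$.

*Step 2: The choice of $B_j$.* For $\lambda\ge0$, let

$$g_\lambda(k)=\min_{b\in\{0,\dots,\min\{k,r\}\}}\big\{(k-b)(r-b)+\lambda b(n-k)\big\}.$$

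The only term involving both $k$ and $b$ is $-(1+\lambda)kb$. Hence, for $k<k'$, every minimizer at $k$ is at most every minimizer at $k'$; otherwise, exchanging them would lower the sum of the two objectives.

Let $B_j(u)$ be the largest minimizer at $A_j(u)$ for $u<u_0$, and the smallest for $u\ge u_0$. These functions are nonincreasing. Decrease $\lambda$ from a large value to zero. At each of the finitely many values where a minimizer changes, move $u_0$ from $0$ to $1$. Then $\mathcal I$ increases continuously from zero to a value at which $\mathcal D=0$.

If $\mathcal I$ never reaches $lnx'$, Step 1 bounds the error probability away from zero. Otherwise, stop when $\mathcal I=lnx'$. At that point,

$$\mathcal D=\sum_j\int g_\lambda(A_j)-\lambda lnx'\le l\max_{0\le k\le\bar t}\{g_\lambda(k)-\lambda nx'\}.$$

We have $g_\lambda(0)=g_\lambda(n)=0$. For $0<k<n$, linear interpolation gives $g_\lambda(k)\le d_{k,r}(y)+\lambda y(n-k)$ for all $y\ge0$. Taking $y=nx'/(n-k)$ and letting $x'\uparrow x$ proves the upper bound. ∎
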